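\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{{\rm St}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\widehat G}
\newcommand{\hQ}{\widehat Q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\title{Global Approximation Algorithms and a Sharp Threshold for Rotationally Invariant $\ell_1$-Norm Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rotationally invariant $\ell_1$-norm principal component analysis seeks a $K$-dimensional subspace of $\R^d$ that maximizes the entrywise $\ell_1$-norm of the projected data. The known algorithm for it is guaranteed only to converge to a critical point. We ask how close to the global optimum one can get in polynomial time. When the data lie near a $K$-dimensional subspace and $K=o(d)$, the answer is exactly $\sqrt{2/\pi}$. A new semidefinite relaxation attains this ratio, and any larger ratio is NP-hard to attain, even for noiseless data of rank at most $K$. For arbitrary data we obtain the ratio $2/\pi-\eps$ for every fixed $K$, and a constant ratio for all $K\le d/2$. We also prove that arbitrary data are strictly harder: for every fixed $K$, hardness begins below $\sqrt{2/\pi}$, and for $K=1$ it is NP-hard to attain the ratio $0.718$.
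\end{abstract}

\section{Introduction}\label{sec:intro}
Principal component analysis (PCA) represents a dataset by its projection onto a subspace of small dimension. The classical method scores a subspace by a sum of squares, so a few large entries can determine the result. A common remedy is to add up absolute values instead. This paper concerns the formulation
\begin{equation}\label{P}
\OPT=\max\left\{f(Q):=\|QQ^TX\|_1:\ Q\in\St(d,K)\right\}.
\end{equation}
The columns of $X=[x_1,\dots,x_n]\in\R^{d\times n}$ are the samples, $\|\cdot\|_1$ is the sum of the absolute values of the entries, and $\St(d,K)$ is the set of $d\times K$ matrices with orthonormal columns. The objective depends only on the subspace spanned by $Q$, so Problem \eqref{P} is called \emph{rotationally invariant} L1-PCA. It appears in the survey of Lerman and Maunu \cite{LM}, who knew of no work on it. Zheng, Wang, and So \cite{ZWS} then gave an alternating method, PALMe, for the two-block form
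\begin{equation}\label{twoblock}
\max\left\{\langle P,QQ^TX\rangle:\ P\in\{\pm1\}^{d\times n},\ Q\in\St(d,K)\right\},
\end{equation}
and proved that it converges linearly to a critical point.

A critical point can be far from optimal. Take $X=[I_d,-I_d]$, $K=1$, $Q=e_1$, and $P=[P_0,-P_0]$, where $P_0$ is a sign matrix with $P_0+P_0^T=2I$. This is a fixed point of PALMe with value $2$, whereas $\OPT=2d$. It is therefore natural to ask what fraction of $\OPT$ an efficient method can guarantee. We know of no published upper or lower bound on this fraction.

More is known about two neighboring formulations, the basis-dependent L1-PCA of Kwak \cite{Kwak} and the maximization form of R1-PCA \cite{Ding}:
\begin{equation}\label{others}
\max_{Q\in\St(d,K)}\|Q^TX\|_1,\qquad \max_{Q\in\St(d,K)}\sum_j\|Q^Tx_j\|.
\end{equation}
Markopoulos et al.\ \cite{MKP} solve the first exactly when $K$ and $\rank(X)$ are fixed. For $K=1$ the two problems coincide. The ratio $\sqrt{2/\pi}$ is then attainable by Nesterov's theorem \cite{Nes,MT}, and Bri\"et et al.\ \cite{BRS} proved that it cannot be improved unless ${\rm P}={\rm NP}$. For general $K$, Naor et al.\ \cite{NRV} obtained constant ratios for both problems by writing them as bilinear problems over orthogonal matrices. Convex quadratic objectives under orthogonality constraints are treated in \cite{BKS,CP}. Problem \eqref{twoblock} is cubic in $(P,Q)$ and indefinite in $Q$, so these results do not apply to it directly. It also has a feature that \eqref{others} lacks. An optimal subspace generally leaves the span of the data, because doing so spreads the projected samples over more coordinates. This feature underlies both our sharp algorithm and the matching hardness result.

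\subsection{Contribution}
Our first contribution is the exact approximation threshold of Problem \eqref{P} in the usual setting of dimension reduction, where $K$ is small relative to $d$ and the data lie near a $K$-dimensional subspace. We give an algorithm, polynomial in $n$, $d$, and $K$, with ratio
\[
\sqrt{2/\pi}-5(K/d)^{1/6}-4\eta,
\]
where $\eta$ is the noise level of Definition \ref{def:eta} (Theorem \ref{thm:low}). We prove that the ratio $\sqrt{2/\pi}+\eps$ is NP-hard to attain even when $\eta=0$ and $K\le d^{\theta}$, for any fixed $\theta>0$ (Theorem \ref{thm:hardlow}). On such noiseless data, classical PCA and R1-PCA are solved by any subspace containing the samples.

Our second contribution concerns arbitrary data. We attain the ratio $2/\pi-\eps$ in time $2^{{\rm poly}(K/\eps)}$ times a fixed polynomial in the input size (Theorem \ref{thm:fixed}). We attain the ratio $(1-K/d)/\sqrt{2\pi}-\eps$ in polynomial time for all $K\le d/2$ (Theorem \ref{thm:all}). Conversely, for every fixed $K$ we prove hardness at an explicit constant smaller than $\sqrt{2/\pi}$ (Theorem \ref{thm:hardfixed}). These bounds do not meet. For $K=1$ they place the threshold between $0.636$ and $0.718$. However, the $2/\pi$ algorithm also works when the $\ell_1$-norm is taken in an arbitrary dictionary, and for that problem $2/\pi$ is optimal.

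Several of our tools have precedents. Gaussian rounding and its constant come from \cite{Nes}, and Gaussian sampling followed by a polar factor is used in \cite{BKS,CP}. The removal of large covariance eigenvalues in Algorithm \ref{alg:two} is in the spirit of global correlation rounding \cite{BRSt} and of the potential argument for weak regularity \cite{FK}. The soundness analysis of our reduction follows \cite{GRSW,BRS} and uses Khot's smoothing \cite{Khot}. The completeness guarantee in those papers provides one sign vector in a given subspace, which is not enough when $K\ge\rank(X)$. We need a distribution of such vectors whose second moments can be computed without knowing any of them. We obtain it by secret sharing, an idea taken from zero-knowledge proofs and private circuits \cite{DFKNS,ISW}.

\subsection{Notation and Definitions}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and $\sgn(0)=1$. For $g\sim N(0,I_k)$, put $\gamma_k=\E\|g\|/\sqrt k$. Then $\gamma_1=\sqrt{2/\pi}$ and $\sqrt{k/(k+1)}\le\gamma_k<1$.

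A randomized algorithm has \emph{ratio} $\alpha$ if its output is feasible and has expected value at least $\alpha\,\OPT$. As is customary, we treat convex programs, matrix factorizations, and Gaussian samples as exact. They can be computed with negligible error at polynomial cost \cite{GLS}.

\begin{defi}[Noise level]\label{def:eta}
Let $U\in\St(d,K)$ satisfy $s=\sum_j\|U^Tx_j\|>0$, and let $r_j=x_j-UU^Tx_j$. The noise level of $X$ around $U$ is
\[
\eta=\frac1s\max_{Q\in\St(d,K)}\sum_j\|Q^Tr_j\|.
\]
\end{defi}
Both $\sum_j\|r_j\|/s$ and $\sqrt{nK}\,\|X-UU^TX\|/s$ are upper bounds on $\eta$. The first suits outliers and the second suits dense noise. The matrix $U$ may come from classical PCA or from any robust method. If $\rank(X)\le K$, classical PCA gives $\eta=0$.

\begin{fact}\label{fact:gauss}
(i) Every Gaussian variable $a$, centered or not, satisfies $\E|a|\ge\gamma_1(\E a^2)^{1/2}$ and $\E a^4\le3(\E a^2)^2$.

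(ii) Let $q$ be a Gaussian vector with covariance at most $\delta I$. Then ${\rm Var}\,\phi(q)\le\delta\,\E\|\nabla\phi(q)\|^2$ for smooth $\phi$. If $\phi$ is $1$-Lipschitz, then $\Pr[\phi(q)<\E\phi(q)-\eps]\le e^{-\eps^2/(2\delta)}$.
\end{fact}
Part (ii) consists of the Gaussian Poincar\'e and concentration inequalities \cite{BLM}. For the first inequality in (i), let $g,g'$ be independent standard normal variables. The map $t\mapsto\E|\sqrt t+\sigma g|$ is concave, so $\E|\mu+\sigma g|\ge\E|\mu g'+\sigma g|=\gamma_1\sqrt{\mu^2+\sigma^2}$. The second inequality follows by expanding the fourth power.

\subsection{Organization}
Section \ref{sec:alg} describes the algorithms, and Section \ref{sec:analysis} establishes their ratios. Section \ref{sec:hard} contains the hardness results, and Section \ref{sec:conc} lists what remains open. The lemmas are proved in the appendix.

\section{Algorithm Design}\label{sec:alg}
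\subsection{Data Near a Subspace}
Fix $U\in\St(d,K)$ and write $Z=[z_1,\dots,z_n]=U^TX$. A projection $\Pi=QQ^T$ acts on the signal $UZ$ only through $G=\Pi U$, which satisfies $G^TG=U^TG$. Let $g_i^T$ be the $i$-th row of $G$. Both $G^TG$ and $\|GZ\|_1$ are sums over $i$ of functions of $g_ig_i^T$. Replacing $g_ig_i^T$ by a symmetric $K\times K$ matrix $M_i$ gives the relaxation
\begin{equation}\label{sdp}
v=\max\Big\{\sum_{i,j}\sqrt{z_j^TM_iz_j}:\ G\in\R^{d\times K},\ \ M_i\succeq g_ig_i^T\ \ \forall i,\ \ \sum_iM_i=U^TG\Big\}.
\end{equation}
This can be written as a semidefinite program. We round its rows independently, with means $g_i$ and second moments $M_i$. The equation $G^TG=U^TG$ then holds in expectation, and it nearly holds for the sample if no random row carries much weight. Line 3 of Algorithm \ref{alg:one} ensures this by moving the variance of the heavy rows to the other rows. The last two lines maximize over each block of \eqref{twoblock} in turn, with $UZ$ as the data.

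\begin{algorithm}[ht]
\caption{Row-wise lifting and rounding}\label{alg:one}
\KwIn{$X$ and $U\in\St(d,K)$, with $\kappa=K/d\le1/8$.}
solve \eqref{sdp} and put $N_i=M_i-g_ig_i^T$\;
let $\mathcal H=\{i:\tr M_i>\kappa^{2/3}\}$\;
put $N_i'=0$ for $i\in\mathcal H$ and $N_i'=N_i+(d-|\mathcal H|)^{-1}\sum_{l\in\mathcal H}N_l$ for $i\notin\mathcal H$\;
draw the rows $\widehat g_i\sim N(g_i,N_i')$ of $\hG$ independently\;
put $P=\sgn(\hG Z)$ and $B=(PZ^TU^T+UZP^T)/2$\;
return a matrix $Q$ of $K$ orthonormal eigenvectors for the $K$ largest eigenvalues of $B$\;
\end{algorithm}

\subsection{Arbitrary Data and Fixed $K$}
Here it costs nothing to allow a dictionary $A\in\R^{d\times p}$ and to consider
\begin{equation}\label{PA}
\max\left\{\|A^TQQ^TX\|_1:\ Q\in\St(d,K)\right\}.
\end{equation}
Problem \eqref{P} is the case $A=I$. We may assume that $K<d$ and $A,X\ne0$. For a matrix $W$ with $d$ rows, let $\rho(W)=\max_{\|q\|=1}\|W^Tq\|_1$, which equals the maximum of $\|Wy\|$ over sign vectors $y$. This number can be approximated within the factor $\gamma_1$ in polynomial time \cite{Nes}. We therefore rescale so that
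\begin{equation}\label{scale}
1/2\le\rho(A)\le1,\qquad 1/2\le\rho(X)\le1 .
\end{equation}

Let $Q^*$ be optimal for \eqref{PA}. The plan is to guess the two seminorms $z\mapsto\|A^TQ^*z\|_1$ and $z\mapsto\|X^TQ^*z\|_1$ on $\R^K$, and to find one $Q$ that matches both up to the factor $\gamma_1$. Fix $\eps\in(0,1)$ and an $\eps$-net $\mathcal Z$ of the unit sphere of $\R^K$ with $|\mathcal Z|\le(5/\eps)^K$. A \emph{target} is a function
\[
t(z)=\frac1L\sum_{l=1}^L|\theta_l^Tz|-\frac{3\eps}4,\qquad L=\lceil100K^3/\eps^3\rceil,
\]
with $\theta_l\in\frac{\eps}{8K}\mathbb Z^K$ and $\|\theta_l\|\le2K$. There are $2^{{\rm poly}(K/\eps)}$ targets.

Given targets $t_A$ and $t_X$, consider pairs $(\bar q,S)$ with $\bar q\in\R^{dK}$ and $S\succeq\bar q\bar q^T$. We read such a pair as the first and second moments of $\vect(\hQ)$ for a random $d\times K$ matrix $\hQ$. Let $\mathcal C$ be the set of pairs satisfying
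\begin{equation}\label{C}
\E\,\hQ^T\hQ=I,\qquad \sum_j\big(\E(w_j^T\hQ z)^2\big)^{1/2}\ge t_W(z)\quad\text{for all }W\in\{A,X\},\ z\in\mathcal Z,
\end{equation}
where the $w_j$ are the columns of $W$. The set $\mathcal C$ is compact and convex. Gaussian rounding succeeds at a point of $\mathcal C$ whose covariance $S-\bar q\bar q^T$ has small norm, but this is not a convex condition. We use instead the upper bound
\begin{equation}\label{Sm}
S_m=S-\bar qm^T-m\bar q^T+mm^T=(S-\bar q\bar q^T)+(\bar q-m)(\bar q-m)^T,
\end{equation}
which is affine in $(\bar q,S)$ for each center $m\in\R^{dK}$. Algorithm \ref{alg:two} looks for a good center by a random walk.

\begin{algorithm}[ht]
\caption{Rounding with a moving center}\label{alg:two}
\KwIn{$A$ and $X$ satisfying \eqref{scale}, $K$, and $\eps$.}
put $\delta=\eps^3/(32K^2)$ and $T=\lceil180K^2/\delta^2\rceil+1$\;
\For{each pair of targets with $\mathcal C\ne\emptyset$, and each of $\lceil2\cdot10^T/\eps\rceil$ independent runs}{
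set $m=0$\;
\For{$T$ steps}{
find $(\bar q,S)\in\mathcal C$ minimizing $\|S_m\|_F$\;
draw $\vect(\hQ)\sim N(\bar q,S-\bar q\bar q^T)$ and record a polar factor $Q\in\St(d,K)$ of $\hQ$\;
draw $g\sim N(0,S_m)$ and replace $m$ by $m+\delta g/(180K)$\;
}}
return the recorded $Q$ with the largest objective value\;
\end{algorithm}

\subsection{Arbitrary Data and Large $K$}\label{subsec:tilt}
For large $K\le d/2$, we solve the standard convex relaxation of R1-PCA,
\begin{equation}\label{fantope}
w=\max\Big\{\sum_j\sqrt{x_j^TYx_j}:\ 0\preceq Y\preceq I,\ \tr Y=K\Big\},
\end{equation}
and round its solution to $U\in\St(d,K)$ by Lemma \ref{lem:fantope} below. We then draw $W\in\St(d,K)$ uniformly subject to $U^TW=0$ and return the tilted frame $Q=(U+W)/\sqrt2$.

\section{Approximation Analysis}\label{sec:analysis}
\subsection{Data Near a Subspace}
We first record the basic properties of \eqref{sdp}. Recall that $s=\sum_j\|z_j\|$.

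\begin{lemma}\label{lem:sdp}
The following statements hold:\\
(i) $\|QQ^TUZ\|_1\le v$ for every $Q\in\St(d,K)$.\\
(ii) $v\ge s\sqrt d/2$.\\
(iii) At every feasible point, $Y=\sum_iM_i$ satisfies $0\preceq Y\preceq I$.
\end{lemma}

The next lemma says that $\hG$ is close to the image of $U$ under a symmetric matrix between $0$ and $I$. This is why restoring orthogonality costs almost nothing.

\begin{lemma}\label{lem:repair}
In Algorithm \ref{alg:one}, there is a symmetric matrix $F$, depending on $\hG$, such that $0\preceq F\preceq I$ and
\[
\E\|(FU-\hG)z\|\le6^{1/4}\kappa^{1/6}\|z\|\qquad\text{for all }z\in\R^K.
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:low}.

\begin{thm}\label{thm:low}
Let $K\le d/8$, and let $X$ have noise level $\eta$ around $U$. Algorithm \ref{alg:one} runs in polynomial time, and its output satisfies
\[
\E f(Q)\ge\left(\sqrt{2/\pi}-5(K/d)^{1/6}-4\eta\right)\OPT .
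\]
\end{thm}
\begin{proof}
By Lemma \ref{lem:sdp}(iii), $\sum_i\tr M_i\le K$, so $|\mathcal H|\le\kappa^{1/3}d$. By Cauchy--Schwarz, the rows in $\mathcal H$ contribute at most $\sqrt{|\mathcal H|}\sum_j(z_j^TYz_j)^{1/2}\le\kappa^{1/6}s\sqrt d$ to $v$. Every other row has $\E\widehat g_i\widehat g_i^T\succeq M_i$. Fact \ref{fact:gauss}(i) therefore gives
\begin{equation}\label{eq:sample}
\E\|\hG Z\|_1\ge\gamma_1\big(v-\kappa^{1/6}s\sqrt d\big).
\end{equation}

The quadratic form of $B$ vanishes on $\range(U)^\perp$, which has dimension $d-K\ge K$. By the Courant--Fischer theorem, the $K$-th largest eigenvalue of $B$ is nonnegative and the next one is nonpositive. Hence $\langle B,QQ^T\rangle$ is the sum of all positive eigenvalues of $B$, and so it is at least $\langle B,F\rangle$. Consequently,
\[
\|QQ^TUZ\|_1\ge\langle B,QQ^T\rangle\ge\langle P,FUZ\rangle\ge\|\hG Z\|_1-\sqrt d\sum_j\|(FU-\hG)z_j\|.
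\]
Take expectations and apply \eqref{eq:sample}, Lemma \ref{lem:repair}, and Lemma \ref{lem:sdp}(ii). Since $2(\gamma_1+6^{1/4})<5$, we obtain
\[
\E\|QQ^TUZ\|_1\ge(\gamma_1-5\kappa^{1/6})v .
\]

Finally, every $Q'\in\St(d,K)$ satisfies
\[
\big|f(Q')-\|Q'Q'^TUZ\|_1\big|\le\sqrt d\sum_j\|Q'^Tr_j\|\le\eta s\sqrt d\le2\eta v .
\]
Thus $\E f(Q)\ge(\gamma_1-5\kappa^{1/6}-2\eta)v$, and $\OPT\le(1+2\eta)v$ by Lemma \ref{lem:sdp}(i). If the claimed ratio is negative, there is nothing to prove. Otherwise the theorem follows from the inequality $(a-4\eta)(1+2\eta)\le a-2\eta$, valid for $a\le1$.
\end{proof}

The proof also shows that $(1+2\eta)v$ is an upper bound on $\OPT$. It can therefore be used to assess the output of any other method, including PALMe.

\subsection{Arbitrary Data}
The main step in the analysis of Algorithm \ref{alg:two} is the following lemma, proved in Appendix \ref{app:dom}. It compares one computed frame with $Q^*$ in every direction, for both matrices at once.

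\begin{lemma}\label{lem:dom}
With probability at least $1-\eps$, Algorithm \ref{alg:two} records a matrix $Q$ such that
\begin{equation}\label{dom}
\|W^TQz\|_1\ge\gamma_1\|W^TQ^*z\|_1-5\eps\|z\|\qquad\text{for all }W\in\{A,X\},\ z\in\R^K.
\end{equation}
\end{lemma}

\begin{thm}\label{thm:fixed}
For every $\eps>0$, Problem \eqref{PA}, and in particular Problem \eqref{P}, has a randomized algorithm with ratio $2/\pi-\eps$. Its running time is $2^{{\rm poly}(K/\eps)}$ times a fixed polynomial in the input size.
\end{thm}
\begin{proof}
Write $\Phi(Q,Q')=\|A^TQQ'^TX\|_1$ and $\Phi^*=\Phi(Q^*,Q^*)$. By \eqref{scale}, there are sign vectors $y,y'$ such that $a=Ay$ and $b=Xy'$ have norms at least $1/2$ and $a^Tb\ge0$. The matrix $(ab^T+ba^T)/2$ has largest eigenvalue $(a^Tb+\|a\|\|b\|)/2\ge1/8$, and it has at most one negative eigenvalue. Since $K<d$ and $\Phi(Q,Q)\ge a^TQQ^Tb$, we get $\Phi^*\ge1/8$.

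For $W\in\{A,X\}$ and every $Q'\in\St(d,K)$, \eqref{scale} gives
\begin{equation}\label{mass}
\sum_j\|Q'^Tw_j\|\le\|W^TQ'\|_1\le K .
\end{equation}
Let $Q$ satisfy \eqref{dom}. Apply \eqref{dom} with $W=A$ and $z=Q^Tx_j$, and sum over $j$. Then apply it with $W=X$ and $z=Q^{*T}a_i$, and sum over the columns $a_i$ of $A$. Together with \eqref{mass}, this gives
\[
\Phi(Q,Q)\ge\gamma_1\Phi(Q^*,Q)-5\eps K,\qquad \Phi(Q^*,Q)\ge\gamma_1\Phi^*-5\eps K .
\]
Hence $\Phi(Q,Q)\ge(2/\pi-80K\eps)\Phi^*$, and the expected value of the output is at least $(2/\pi-81K\eps)\Phi^*$. Now replace $\eps$ by $\eps/(81K)$. The algorithm solves $2^{{\rm poly}(K/\eps)}$ convex programs, each of size polynomial in $|\mathcal Z|$ and the input size.
\end{proof}

For large $K$ we use the following rounding lemma, proved in Appendix \ref{app:fantope}.

\begin{lemma}\label{lem:fantope}
For every $\eps>0$ there is $K_0$ with the following property. Given $0\preceq Y\preceq I$ with $\tr Y=K\ge K_0$, one can sample $U\in\St(d,K)$ in polynomial time so that $\E\|U^Tx\|\ge(1-\eps)\sqrt{x^TYx}$ for all $x\in\R^d$.
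\end{lemma}

\begin{thm}\label{thm:all}
For every fixed $\eps>0$, there is a randomized polynomial-time algorithm for Problem \eqref{P} that has ratio $(1-K/d)/\sqrt{2\pi}-\eps$ on all instances with $K\le d/2$.
\end{thm}
\begin{proof}
If $K<\max\{K_0,\eps^{-2}\}$, use Theorem \ref{thm:fixed}. Otherwise use the method of Section \ref{subsec:tilt}. The frames $(U\pm W)/\sqrt2$ have the same law, and their projections differ by $WU^T+UW^T$. Hence
\[
2\,\E f(Q)\ge\E\|(WU^T+UW^T)X\|_1 .
\]
Condition on $U$, fix a sample $x$, and put $z=U^Tx$ and $u_i=U^Te_i$. The $i$-th entry of $(WU^T+UW^T)x$ is $\langle W,B_i\rangle$, where $B_i=(I-UU^T)(e_iz^T+xu_i^T)$.

On matrices whose columns lie in $\range(U)^\perp$, the map $B\mapsto\E|\langle W,B\rangle|$ is an orthogonally invariant norm. It is therefore at least $\|B\|$ times its value on a rank-one matrix of norm one. That value is $\gamma_1/(\gamma_{d-K}\sqrt{d-K})\ge\gamma_1/\sqrt d$. For $z\ne0$,
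\[
\sum_i\|B_i\|\ge\sum_i\frac{\|B_iz\|}{\|z\|}\ge\|z\|\sum_i\|(I-UU^T)e_i\|-\|x\|\frac{\|Uz\|_1}{\|z\|}\ge(d-K)\|z\|-\sqrt d\,\|x\| ,
\]
and the resulting bound is trivial for $z=0$. Taking $Y=(K/d)I$ in \eqref{fantope} shows that $\sum_j\|x_j\|\le w\sqrt{d/K}$. Summing over the samples and applying Lemma \ref{lem:fantope}, we get
\[
\E f(Q)\ge\frac{\gamma_1}2\Big((1-K/d)(1-\eps)-K^{-1/2}\Big)w\sqrt d .
\]
The theorem follows because $\OPT\le w\sqrt d$ by Cauchy--Schwarz and $\gamma_1/2=1/\sqrt{2\pi}$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}
Our reductions start from the following form of the PCP theorem.

\begin{fact}[\cite{Feige}]\label{fact:pcp}
Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas (YES instances) from formulas in which every assignment violates at least a $\delta_0$ fraction of the clauses (NO instances).
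\end{fact}

\begin{lemma}\label{lem:red}
For every $\eps>0$, a deterministic polynomial-time algorithm maps each such formula to an integer $N$ no smaller than the number of clauses, the rational orthogonal projector $\Pi_H$ onto a subspace $H\subseteq\R^N$, and a rational matrix $C\in\R^{N\times N}$, with the following properties:\\
(i) For a YES instance, there is a random vector $p\in H\cap\{\pm1\}^N$ with $\E\,pp^T=C$.\\
(ii) For a NO instance, $\|h\|_1\le(\gamma_1+\eps)\sqrt N\|h\|$ for all $h\in H$.
\end{lemma}

The proof is in Appendix \ref{app:red}. Without the matrix $C$, this is the result of Bri\"et et al.\ \cite{BRS}. The new point is that the reduction computes $C$ exactly, although it cannot produce a sample of $p$. This lets us use $C^{1/2}$ as data.

\begin{thm}\label{thm:hardlow}
For all $\eps,\theta>0$, it is NP-hard to approximate the optimal value of Problem \eqref{P} within the ratio $\sqrt{2/\pi}+\eps$, even for centered data with $\rank(X)\le K\le d^\theta$.
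\end{thm}
\begin{proof}
Apply Lemma \ref{lem:red} with $\eps/2$, and put $c=\gamma_1+\eps/2$. We may assume that $C$ is positive semidefinite with unit diagonal and range in $H$, since otherwise the formula is not a YES instance. Let
\[
K=N,\qquad d'=N^{\max\{5,\lceil1/\theta\rceil\}},\qquad d=N+d',\qquad Z=C^{1/2},\qquad X=\begin{bmatrix}Z\\0\end{bmatrix}\in\R^{d\times N}.
\]
The columns of $X$ are unit vectors, and $\|Z\|^2\le\|Z\|_F^2=N$.

Consider a YES instance. Let the rows of $P\in\{\pm1\}^{d'\times N}$ be independent copies of $p$, and let $\widehat C=P^TP/d'$. Then $\E\|\widehat C-C\|_F^2\le N^2/d'$, so some outcome satisfies
\[
\|Z\widehat CZ-C^2\|\le N^2/\sqrt{d'}\le N^{-1/2}.
\]
Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. Hence $\tr(Z\widehat CZ)^{1/2}\ge N-N^{3/4}$. Let $W\in\St(d',N)$ be a polar factor of $PZ$, and let $Q$ have upper block $I/\sqrt2$ and lower block $W/\sqrt2$. The lower block of $QQ^TX$ is $WZ/2$, so
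\[
\OPT\ge\tfrac12\langle P,WZ\rangle=\tfrac12\sqrt{d'}\,\tr(Z\widehat CZ)^{1/2}\ge\tfrac12N\sqrt{d'}\,(1-N^{-1/4}).
\]

Now consider a NO instance and any $\Pi=QQ^T$. The upper block of $\Pi X$ has $\ell_1$-norm at most $N^{3/2}$. Its lower block is $\Pi_{21}Z$, where $\Pi_{21}$ is the lower left block of $\Pi$. This is also a block of $\Pi-I/2$, so $\|\Pi_{21}\|\le1/2$. Every row of $\Pi_{21}Z$ lies in $H$. By Lemma \ref{lem:red}(ii) and Cauchy--Schwarz,
\[
f(Q)\le N^{3/2}+c\sqrt{Nd'}\,\|\Pi_{21}Z\|_F\le N^{3/2}+\tfrac c2N\sqrt{d'} .
\]

The quotient of the two bounds tends to $c$ as $N\to\infty$. To make the data rational, replace $Z$ by a rational matrix at entrywise $\ell_1$-distance at most one. This changes every objective value by at most $\sqrt d$, which does not affect the limit, and it keeps $\rank(X)\le N$. To center the data, replace $X$ by $[X,-X]$, which doubles every objective value.
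\end{proof}

Theorems \ref{thm:low} and \ref{thm:hardlow} match. Unless ${\rm NP}\subseteq{\rm BPP}$, the best ratio attainable in randomized polynomial time tends to $\sqrt{2/\pi}$ as the bounds on $K/d$ and $\eta$ tend to zero. The next theorem shows that the noise term cannot be removed from Theorem \ref{thm:low}.

\begin{thm}\label{thm:hardfixed}
Let $\eps>0$.\\
(i) For every fixed $K$, it is NP-hard to approximate Problem \eqref{P} within the ratio $\gamma_1(1+\gamma_K)/2+\eps$. The constant $\gamma_1(1+\gamma_K)/2$ is smaller than $\sqrt{2/\pi}$, and it equals $0.7172\ldots$ for $K=1$.\\
(ii) It is NP-hard to approximate Problem \eqref{PA} with $K=1$ within the ratio $2/\pi+\eps$.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:red} with a small parameter $\eps'$, and put $c=\gamma_1+\eps'$. We may assume that $H\ne\{0\}$.

For (i), let the columns of $\Omega$ be all the vectors in $\{\pm1\}^K$, and let $X=\Omega\otimes\Pi_H$. These data are centered, and $d=KN$. For a YES instance, take a sign vector $p\in H$ and $Q=I_K\otimes p/\sqrt N$. Then $QQ^TX=\Omega\otimes pp^T/N$, so $\OPT\ge K2^KN$.

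For a NO instance, let $H'=\R^K\otimes H$. Applying Lemma \ref{lem:red}(ii) to each block and then Cauchy--Schwarz gives $\|y\|_1\le c\sqrt d\|y\|$ for $y\in H'$. Likewise, for every $y=(y_1,\dots,y_K)\in\R^d$,
\[
\|X^Ty\|_1=\sum_{\omega\in\{\pm1\}^K}\Big\|\sum_k\omega_k\Pi_Hy_k\Big\|_1\le c\sqrt N\,2^K\|\Pi_{H'}y\| .
\]
Given $\Pi=QQ^T$, choose $V\in\St(d,K)$ with $\range(\Pi_{H'}\Pi)\subseteq\range(V)\subseteq H'$. Then
\[
f(Q)=\sum_i\|X^T\Pi e_i\|_1\le c\sqrt N\,2^K\sum_i\|V^T\Pi e_i\| .
\]
Write $\Pi=(I+O)/2$ with $O$ orthogonal. By Cauchy--Schwarz, $\sum_i\|V^TOe_i\|\le\sqrt{dK}$. With $g\sim N(0,I_K)$,
\[
\sum_i\|V^Te_i\|=\gamma_1^{-1}\E\|Vg\|_1\le(c/\gamma_1)\gamma_K\sqrt{dK}.
\]
Therefore $f(Q)\le K2^KN\cdot c(1+c\gamma_K/\gamma_1)/2$. Letting $\eps'\to0$ proves (i).

For (ii), take $A=X=\Pi_H$. The objective is $\|\Pi_Hq\|_1^2$. Its maximum is $N$ for a YES instance and at most $c^2N$ for a NO instance.
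\end{proof}

\section{Conclusions}\label{sec:conc}
Rotationally invariant L1-PCA admits global guarantees. Its approximation threshold is $\sqrt{2/\pi}$ for data near a subspace of dimension $K=o(d)$, and removing the noise entirely does not raise it. For arbitrary data and fixed $K$, the threshold lies between $2/\pi$ and $\gamma_1(1+\gamma_K)/2$, and its exact value remains open. It is also open whether $2/\pi$ can be attained in time polynomial in $K$. Our results concern worst-case complexity. The error term $(K/d)^{1/6}$ has not been optimized, and Algorithm \ref{alg:two} is not intended for practical use.

\appendices
\section{Proofs of Lemmas \ref{lem:sdp} and \ref{lem:repair}}\label{app:low}
Let $u_i^T$ denote the $i$-th row of $U$.

\begin{proof}[Proof of Lemma \ref{lem:sdp}]
For (i), the point $G=QQ^TU$, $M_i=g_ig_i^T$ is feasible and has value $\|QQ^TUZ\|_1$. For (ii), the point $G=U/2$, $M_i=u_iu_i^T/4+I/(4d)$ is feasible and has value at least $s\sqrt d/2$. For (iii), the matrix $Y=U^TG$ is symmetric, and $Y\succeq G^TG\succeq G^TUU^TG=Y^2$. Its eigenvalues therefore lie in $[0,1]$.
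\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:repair}]
Let $Y=\sum_iM_i$ and $\Delta=\hG^T(U-\hG)$. Since $\sum_iN_i'=\sum_iN_i$, we have $\E\hG^T\hG=Y=\E\hG^TU$. Thus
\[
\E\Delta=0,\qquad \E(U-\hG)^T(U-\hG)=I-Y\preceq I .
\]
We have $\tr Y\le K$ and $|\mathcal H|\le\kappa^{1/3}d\le d/2$. Every $i\notin\mathcal H$ therefore satisfies $\E\|\widehat g_i\|^2\le\kappa^{2/3}+2\kappa\le2\kappa^{2/3}$.

Fix $z$ and put $\zeta_i=(u_i-\widehat g_i)^Tz$. The vector $\Delta z=\sum_i\zeta_i\widehat g_i$ has mean zero. Its summands are independent, and those with $i\in\mathcal H$ are deterministic. By Cauchy--Schwarz and Fact \ref{fact:gauss}(i), any two Gaussian variables satisfy $\E a^2b^2\le3\,\E a^2\,\E b^2$. Hence
\[
\E\|\Delta z\|^2\le\sum_{i\notin\mathcal H}\E\,\zeta_i^2\|\widehat g_i\|^2\le6\kappa^{2/3}\sum_i\E\zeta_i^2\le\tau^2\|z\|^2,\qquad\tau:=\sqrt6\,\kappa^{1/3}.
\]
Put $F=\hG(\hG^T\hG+\tau I)^{-1}\hG^T$. Then $0\preceq F\preceq I$ and
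\[
FU-\hG=\hG(\hG^T\hG+\tau I)^{-1}(\Delta-\tau I).
\]
The matrix $\hG(\hG^T\hG+\tau I)^{-1}$ has norm at most $\max_{\sigma\ge0}\sigma/(\sigma^2+\tau)=1/(2\sqrt\tau)$. It follows that $\E\|(FU-\hG)z\|\le\sqrt\tau\|z\|$, as claimed.
\end{proof}

\section{Proof of Lemma \ref{lem:dom}}\label{app:dom}
\begin{proof}
\emph{Good targets exist.} Fix $W\in\{A,X\}$. Put $b_j=Q^{*T}w_j$ and $\nu(z)=\|W^TQ^*z\|_1=\sum_j|b_j^Tz|$. By \eqref{mass}, $b=\sum_j\|b_j\|\le K$. Let $\theta$ equal $b\,b_j/\|b_j\|$ with probability $\|b_j\|/b$, and let $\theta=0$ if $b=0$. Then $\|\theta\|\le K$ and $\E|\theta^Tz|=\nu(z)$.

Take $L$ independent copies of $\theta$. By Hoeffding's inequality, the probability that the empirical mean of $|\theta^Tz|$ differs from $\nu(z)$ by more than $\eps/8$ for some $z\in\mathcal Z$ is at most $2(5/\eps)^Ke^{-L\eps^2/(32K^2)}<1$. Rounding the samples to the grid adds an error of at most $\eps/8$. Some target therefore satisfies
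\[
\nu(z)-\eps\le t_W(z)\le\nu(z)-\eps/2\qquad\text{for all }z\in\mathcal Z .
\]
Fix such targets for $A$ and $X$, and let $q^*=\vect(Q^*)$. Then $(q^*,q^*q^{*T})\in\mathcal C$. Because of the slack $\eps/2$, we can mix this point with a small multiple of $(0,I/d)$ and remain in $\mathcal C$. Thus $\mathcal C$ contains a relative ball of inverse polynomial radius, which is what is needed to solve the convex programs accurately.

\emph{The walk finds a good center.} Consider a step at which $\|q^*-m\|^2\le K$ and the minimizer has $\|S_m\|_F>\delta$. The first-order optimality condition, tested against $(q^*,q^*q^{*T})$, gives
\[
(q^*-m)^TS_m(q^*-m)\ge\|S_m\|_F^2>\delta^2 .
\]
Hence $g^T(q^*-m)\ge\delta$ with probability at least $0.15$. Since $\tr S=K$ and $\|m\|\le2\sqrt K$, we also have $\E\|g\|^2=\tr S_m\le9K$. By Markov's inequality, $\|g\|^2\le180K$ with probability at least $0.95$. With probability at least $0.1$ both events occur, and then the update decreases $\|q^*-m\|^2$ by at least
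\[
\frac{2\delta^2}{180K}-\frac{\delta^2}{180K}=\frac{\delta^2}{180K}.
\]
Initially $\|q^*-m\|^2=K$, so this cannot happen in each of the first $T$ steps. With probability at least $10^{-T}$, a run therefore reaches a step with $\|S_m\|_F\le\delta$.

\emph{Rounding succeeds at a good center.} At the first such step, \eqref{Sm} shows that the covariance of $\vect(\hQ)$ is at most $\delta I$. By \eqref{C} and Fact \ref{fact:gauss}(i), $\E\|W^T\hQ z\|_1\ge\gamma_1t_W(z)$ for $z\in\mathcal Z$. By \eqref{scale}, $\|W^T\hQ z\|_1$ is a $1$-Lipschitz function of $\vect(\hQ)$. Fact \ref{fact:gauss}(ii) then gives
\[
\|W^T\hQ z\|_1\ge\gamma_1\|W^TQ^*z\|_1-2\eps\qquad\text{for all }W\in\{A,X\},\ z\in\mathcal Z,
\]
except with probability $2(5/\eps)^Ke^{-16K^2/\eps}\le1/8$.

By the Poincar\'e inequality, each entry of $\hQ^T\hQ$ has variance at most $4\delta$. Thus $\|\hQ^T\hQ-I\|_F\le\eps$, except with probability $4K^2\delta/\eps^2\le1/8$. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, the polar factor then satisfies $\|Q-\hQ\|_F\le\eps$. Passing from $\hQ$ to $Q$ costs $\eps$, and passing from $\mathcal Z$ to the unit sphere costs $2\eps$. Homogeneity gives \eqref{dom}.

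Each run with the chosen targets thus succeeds with probability at least $10^{-T}/2$. All of these runs fail with probability at most $e^{-1/\eps}\le\eps$.
\end{proof}

\section{Proof of Lemma \ref{lem:fantope}}\label{app:fantope}
\begin{proof}
It suffices to obtain the factor $1-O(\eps)$ for $\eps\le1/2$. Split $\R^d$ into spectral subspaces $E_0,\dots,E_J$ of $Y$, with $J=O(\eps^{-2})$. We choose them so that the eigenvalues on $E_0$ are at most $\eps^2$, and the eigenvalues on each other $E_i$ differ by a factor of at most $1+\eps$. Let $Y_i$ be the part of $Y$ on $E_i$, and put $d_i=\dim E_i$ and $k_i=\lceil(1-\eps)\tr Y_i+\eps^{-2}\rceil$. For large $K_0$ we have $\sum_ik_i\le K$. We construct projections $\Pi_i$ onto subspaces of $E_i$, of rank at most $k_i$, such that
\begin{equation}\label{class}
\E\|\Pi_ix\|\ge(1-O(\eps))\sqrt{x^TY_ix}\qquad\text{for all }x\in E_i .
\end{equation}

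Suppose that $i\ge1$. If $k_i\ge d_i$, project onto all of $E_i$. Otherwise project onto a uniformly random subspace of dimension $k_i$, for which $\E\|\Pi_ix\|=(\gamma_{k_i}/\gamma_{d_i})\sqrt{k_i/d_i}\,\|x\|$. Since $k_i/d_i\ge(1-\eps)\|Y_i\|/(1+\eps)$ and $\gamma_{k_i}\ge1-\eps^2$, this gives \eqref{class}.

For $i=0$, project onto the range of $\Gamma'=Y_0^{1/2}\Gamma$, where $\Gamma$ is a standard Gaussian matrix with $k=k_0$ columns. The Chevet--Gordon inequality \cite[Proposition 10.1]{HMT} gives
\[
\E\|\Gamma'\|\le\|Y_0^{1/2}\|_F+\|Y_0^{1/2}\|\sqrt k\le(1+2\eps)\sqrt k .
\]
Moreover, $\|\Pi_0x\|\ge\|\Gamma'^Tx\|/\|\Gamma'\|$ and $\|\Gamma'^Tx\|=\chi\sqrt{x^TY_0x}$, where $\chi$ is the norm of a standard Gaussian vector in $\R^k$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\E\frac{\chi}{\|\Gamma'\|}\ge\frac{(\E\chi^{1/2})^2}{\E\|\Gamma'\|}\ge\frac{(\E\chi)^3}{\E\chi^2\;\E\|\Gamma'\|}\ge\frac{\gamma_k^3}{1+2\eps}.
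\]
This proves \eqref{class} for $i=0$, the case $x^TY_0x=0$ being trivial.

Let $U$ be an orthonormal basis of a $K$-dimensional subspace containing the ranges of all the $\Pi_i$. By convexity of the Euclidean norm, $\E\|U^Tx\|\ge\big(\sum_i(\E\|\Pi_ix\|)^2\big)^{1/2}$. Applying \eqref{class} to the components of $x$ completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:red}}\label{app:red}
We use two known results.

\begin{fact}[Parallel repetition \cite{Raz}]\label{fact:raz}
For all $\delta,\zeta>0$ and every integer $a$, there is $r$ with the following property. If a two-prover one-round game has at most $a$ answers per question and value at most $1-\delta$, then its $r$-fold parallel repetition has value at most $\zeta$.
\end{fact}

\begin{fact}[{\cite[Theorem 4.2]{BRS}}]\label{fact:clt}
For every $\eps>0$ there is $\beta\in(0,1)$ with the following property. If $\|a\|_\infty\le\beta\|a\|$ and $\omega$ is a uniformly random sign vector, then $\E|a^T\omega|\le(\gamma_1+\eps/2)\|a\|$.
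\end{fact}

\begin{proof}[Proof of Lemma \ref{lem:red}]
\emph{Step 1: masking the formula.} In Steps 1 and 2, arithmetic is over $\mathbb F_2$. Represent each variable as the sum of three bits, called its \emph{shares}. A clause on the variables $x,y,z$ is equivalent to an equation $(x+b_1)(y+b_2)(z+b_3)=0$ with constants $b_i$. Absorb each constant into the first share and expand. The equation becomes $\sum_{l=1}^{27}\mu_l=0$, where each $\mu_l$ is a function of one share of each of $x,y,z$. Give the clause its own $27\times3$ array of \emph{mask bits} $w_{lk}$, and impose the $30$ constraints
\begin{equation}\label{mask}
\sum_{k=1}^3w_{lk}=\mu_l\quad(1\le l\le27),\qquad \sum_{l=1}^{27}w_{lk}=0\quad(1\le k\le3).
\end{equation}
Together they imply the clause. Each constraint involves at most $27$ bits. A \emph{label} of a constraint is an assignment to its bits that satisfies it.

In the \emph{base game}, the first prover receives a uniformly random constraint and answers with a label. The second prover receives a uniformly random bit of that constraint and answers with its value. They win if the answers agree. For a NO instance, every assignment to the bits violates at least a $\delta_0/30$ fraction of the constraints. The value of the game is then at most $1-\delta_0/810$.

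\emph{Step 2: two constraints reveal nothing.} For a YES instance, fix a satisfying assignment. Independently for each variable, choose its shares uniformly subject to having the correct sum. Then, independently for each clause, choose its array uniformly among the solutions of \eqref{mask}. We call the result the \emph{honest assignment}.

Solutions exist, and more is true: any filling of at most two lines (rows or columns) with the correct sums extends to a solution. To see this, pick a row $l_0$ and a column $k_0$ other than the filled lines. Fill the empty entries outside row $l_0$ and column $k_0$ arbitrarily. Use column $k_0$ to complete the unfinished rows other than $l_0$, and then use row $l_0$ to complete the unfinished columns. Row $l_0$ has the correct sum because $\sum_l\mu_l=0$.

Now take any one or two constraints. They involve at most two shares of each variable, so the shares they involve are independent and uniform. Given all the shares, the mask bits they involve form a coordinate projection of a uniform point of an affine space. By the extension property, these bits are uniform among all values that satisfy the chosen constraints. The joint law of the labels is therefore given by the following rule: choose the involved shares uniformly, and then choose the involved mask bits uniformly subject to the chosen constraints. This rule does not refer to the satisfying assignment. It is defined for every formula and can be evaluated by enumeration.

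\emph{Step 3: a smooth repeated game.} Take $\beta$ from Fact \ref{fact:clt}, and put $\zeta=\eps^2\beta^2/128$. Take $r$ from Fact \ref{fact:raz} for the base game and this $\zeta$. Put $D=2^{27r}$, and fix an integer $t\ge2r(16D^2/\beta^2)^2$.

In the \emph{smooth game}, the first prover receives a uniformly random $t$-tuple $v$ of constraints and answers with a label for each. We call such an answer a label of $v$. The referee picks a uniformly random set $J$ of $r$ positions and replaces the constraint at each position in $J$ by a uniformly random bit of it. The second prover receives the resulting tuple $u$ and answers with a value or a label at each position. Let $\pi_{vu}$ be the restriction map from labels of $v$ to labels of $u$. The provers win if $\pi_{vu}$ maps the first answer to the second. This game has three properties.
\begin{itemize}
\item[(a)] For a NO instance, its value is at most $\zeta$. Indeed, once $J$ and the constraints outside $J$ are fixed, winning requires winning the $r$-fold repetition of the base game.
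\item[(b)] Every fiber of $\pi_{vu}$ has at most $D$ elements.
\item[(c)] Given $v$, two distinct labels have the same image with probability at most $r/t$, because a position at which they differ must lie in $J$.
\end{itemize}

Call two clauses \emph{adjacent} if they have a common variable, so that each clause is adjacent to itself and to at most $12$ others. Call $v$ \emph{scattered} if no clause is adjacent to the clauses at two different positions of $v$. Let $\mathcal V$ be the set of scattered tuples. If there are $M$ clauses, a random tuple fails to be scattered with probability at most $169t^2/M$. By taking disjoint copies of the formula, we may assume that $\mathcal V$ contains at least half of all tuples.

\emph{Step 4: the subspace.} Put $R=2^{27t}$, and identify the labels of each $v$ with a subset of $\{1,\dots,R\}$. Index the coordinates by pairs $(v,\omega)\in\mathcal V\times\{\pm1\}^R$, so that $N=|\mathcal V|2^R$. Consider families $(a_v)_{v\in\mathcal V}$ of vectors in $\R^R$, where $a_v$ is supported on the labels of $v$. We require that, for every question $u$, the vector
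\begin{equation}\label{push}
b_u(k)=\sum_{\ell:\ \pi_{vu}(\ell)=k}a_v(\ell)
\end{equation}
be the same for all $v\in\mathcal V$ from which $u$ can arise. These are linear conditions with integer coefficients. Let $H$ consist of the vectors $h(v,\omega)=a_v^T\omega$ obtained from such families. Since $t$ and $R$ are constants, $\Pi_H$ can be computed in polynomial time.

\emph{Step 5: the matrix $C$ and property (i).} For a YES instance, let $\ell_v$ be the label that the honest assignment gives to $v$. The family $a_v=e_{\ell_v}$ meets the conditions of Step 4. Hence $p(v,\omega)=\omega_{\ell_v}$ is a random sign vector in $H$, and
\begin{equation}\label{cov}
\E\,p(v,\omega)p(v',\omega')=\sum_{\ell,\ell'}\Pr[\ell_v=\ell,\ \ell_{v'}=\ell']\,\omega_\ell\,\omega'_{\ell'} .
\end{equation}
Form a graph on the $2t$ positions of $v$ and $v'$ by joining positions whose clauses are adjacent. Both tuples are scattered, so there is no edge within a tuple, and each position has at most one neighbor in the other tuple. Every component therefore has at most two positions. Different components involve disjoint sets of variables and clauses, so their labels are independent. Within each component, the law of the labels is given by the rule of Step 2.

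Thus \eqref{cov} can be evaluated from the formula alone. For every formula, we define $C$ by carrying out this calculation. This proves (i).

\emph{Step 6: property (ii).} Suppose that some $h\in H$ violates (ii) for a NO instance. Scale it so that $\E_{v,\omega}h^2=\E_v\|a_v\|^2=1$, where $v$ is uniform on $\mathcal V$. Then $\E_{v,\omega}|h|>\gamma_1+\eps$. Call $v$ \emph{peaked} if $\|a_v\|_\infty>\beta\|a_v\|$. By Fact \ref{fact:clt} and Cauchy--Schwarz,
\[
\gamma_1+\eps<\gamma_1+\eps/2+\sqrt{\Pr[v\text{ is peaked}]} .
\]
At least an $\eps^2/4$ fraction of $\mathcal V$ is therefore peaked.

Let the first prover answer with a label $\ell_v$ that maximizes $|a_v(\ell)|$. Let the second prover answer uniformly among the $\lfloor4/\beta^2\rfloor$ labels with the largest $|b_u(k)|$, or among all labels if there are fewer. Ties are broken arbitrarily, and the provers answer arbitrarily when $a_v$ or $b_u$ is undefined.

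Fix a peaked $v$ and put $\alpha=\beta\|a_v\|$. Call a label \emph{large} if $|a_v(\ell)|\ge\alpha/(4D)$. There are at most $16D^2/\beta^2$ large labels. By (c) and the choice of $t$, the map $\pi_{vu}$ is injective on them with probability at least $1/2$. Suppose that it is. By (b), the other labels contribute at most $\alpha/4$ in absolute value to each sum \eqref{push}. Hence $|b_u(\pi_{vu}(\ell_v))|\ge3\alpha/4$. Moreover, every $k$ with $|b_u(k)|\ge3\alpha/4$ has a preimage $\ell$ with $|a_v(\ell)|\ge\alpha/2$, so there are at most $4/\beta^2$ such $k$. The second prover therefore answers $\pi_{vu}(\ell_v)$ with probability at least $\beta^2/4$.

Altogether, the provers win the smooth game with probability at least
\[
\frac12\cdot\frac{\eps^2}4\cdot\frac12\cdot\frac{\beta^2}4=2\zeta .
\]
This contradicts (a), and (ii) follows.
\end{proof}

\end{document}
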